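\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\A}{\mathcal{A}_T}
\newcommand{\e}{\varepsilon}
\newcommand{\pto}{\xrightarrow{p}}

\begin{document}
\title{Optimality of Cross Validation Under General Conditions:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cross validation is called asymptotically optimal if the loss of the model it
selects, divided by the smallest available loss, tends to one. The main theorem
of Lusompa (2025) asserts this for general estimators and dependent data. That
theorem is false as stated, so it cannot be proved at full strength. Its
assumptions allow cross validation to choose the worse of two least squares fits
with probability tending to one, and they allow the loss ratio to diverge. This
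paper proves the theorem under three further conditions that the original
argument uses implicitly, and shows that none of them can be deleted. The proof
consists of squaring one triangle inequality, and it dispenses with two of the
original assumptions. For a fixed finite list of models and square integrable,
stationary ergodic data, the three conditions are not needed.
\end{abstract}

\section*{1\quad Introduction}

Cross validation (CV) is used with nearly every kind of regression estimator, so
it is natural to want one proof of its optimality that covers them all. The
classical results are narrower. Li (1987) treats linear estimators with i.i.d.\
errors, Andrews (1991) allows heteroskedasticity, and Shao (1997) compares many
criteria for least squares. For model averaging by CV, dependent data are treated
by Zhang, Wan and Zou (2013) and general losses by Yu, Zhang and Liang (2024).
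These results limit how quickly the risks of misspecified candidates may vanish.

Theorem 1 of Lusompa (2025) has no such limit.\footnote{All references are to the
October 2025 version.} It asserts that leave-one-out (LOO) and $h$-block CV are
optimal whenever the fits are stable, the scores obey a law of large numbers, and
at most one candidate is true. The argument expands the CV criterion and shows,
one model at a time, that the cross terms tend to zero. A conclusion about a
\emph{ratio} of losses needs more: those terms must be small relative to the
losses, and for all models at once. I show by example that this gap cannot be
filled.

I then prove a corrected theorem by a shorter route. The square root of the CV
criterion is a distance, so replacing the leave-out fit by the full sample fit
changes it by at most the distance between the two fits. After this first step
the leave-out estimator never appears again. There is no leave-out cross term to
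decompose and no leave-out loss to compare with the true loss.

The ingredients are familiar. Relating the LOO error to the training error
through stability is standard in learning theory (Kearns and Ron, 1999; Bousquet
and Elisseeff, 2002). Inequality (2) below is the basic inequality of least
squares (van de Geer, 2000) for an approximate minimizer. The separation
condition is a version of condition (2.5) of Shao (1997). What is offered here is
their combination into a short proof, together with the counterexamples.

Section 2 fixes the setting. Section 3 contains the corrected theorem, two
variants, and the counterexamples. Section 4 discusses the results and Section 5
concludes.

\medskip\noindent\textbf{Some notation}: for $u,v\in\mathbb R^T$, write
$\langle u,v\rangle=T^{-1}\sum_i u_iv_i$ and $\|u\|^2=\langle u,u\rangle$. The
norms $|\cdot|_1$ and $|\cdot|_\infty$ are not normalized. A random sign equals
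$1$ or $-1$ with equal probability.

\section*{2\quad Preliminaries for Cross Validation}

The data satisfy $y_i=\mu_i+\e_i$ for $i=1,\dots,T$, with conditional mean
$\mu_i$. Each model $\alpha$ in a nonrandom set $\A$ has a row $x_i(\alpha)$ of
$p(\alpha)$ regressors and a full sample fit $\hat\mu(\alpha)\in\mathbb R^T$. The
model is \emph{true} if, for some nonrandom $\beta$, $\mu_i=x_i(\alpha)\beta$
almost surely for all $i$. Otherwise it is \emph{misspecified}.

The leave-out fit $\tilde\mu(\alpha)$ has entries $\tilde\mu_{-i}(\alpha)$,
estimated without the observations $j$ with $|j-i|\le h$. This is $h$-block CV
(Burman, Chow and Nolan, 1994), and $h=0$ is LOO CV. Put
\[
CV(\alpha)=\|y-\tilde\mu(\alpha)\|^2,\qquad
L_T(\alpha)=\|\mu-\hat\mu(\alpha)\|^2,\qquad
\tilde L_T(\alpha)=\|\mu-\tilde\mu(\alpha)\|^2 .
\]
Let $\hat\alpha$ minimize $CV$, and write $\hat L=L_T(\hat\alpha)$ and
$L^*=\inf_{\alpha}L_T(\alpha)$. The choice $\hat\alpha$ is \emph{asymptotically
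optimal} if $\hat L/L^*\pto1$, where $0/0=1$. Throughout, $\A$ has at least two
elements, $\hat\alpha$ exists, and suprema and infima are measurable.

The score, the instability, and the second smallest loss are, respectively,
\[
g(\alpha)=\frac1T\sum_{i=1}^Tx_i(\alpha)\e_i,\qquad
d_T=\sup_{\alpha}\|\hat\mu(\alpha)-\tilde\mu(\alpha)\|,\qquad
\ell_T=\inf_{\alpha\ne\alpha'}\max\{L_T(\alpha),L_T(\alpha')\}.
\]

\section*{3\quad Optimality of Cross Validation}

Section 3.1 proves the corrected theorem. Section 3.2 applies the same inequality
to vanishing losses and to fixed lists of models. Section 3.3 shows that the
original statement fails.

\subsection*{3.1\quad Separated Losses}

The first assumption restates Assumption 1 of Lusompa (2025), with the same
lettering.

\begin{assumption}
For the models in $\A$:

(a) $\mu_i\e_i$ and $x_i(\alpha)\e_i$ have mean zero, and $\e_i$ and the entries
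of $x_i(\alpha)\e_i$ have bounded second moments.

(b) The differences $\hat\mu_i(\alpha)-\tilde\mu_{-i}(\alpha)$ are uniformly
bounded and tend to zero in probability.

(c) $\langle\mu,\e\rangle\pto0$.

(d) Each entry of $g(\alpha)$ tends to zero in probability.

(e) $p(\alpha)$ grows more slowly than the rate in (d), so that
$|g(\alpha)|_1\pto0$.

(f) $\sup_\alpha|\tilde L_T(\alpha)/L_T(\alpha)-1|\pto0$.

(g) $\hat\mu_i(\alpha)=x_i(\alpha)\hat\beta(\alpha)$ and
$\tilde\mu_{-i}(\alpha)=x_i(\alpha)\tilde\beta_{-i}(\alpha)$, with coefficients
estimated by any method.

(h) At most one model is true.
\end{assumption}

The boundedness in (a) and (b) follows Lusompa's own explanation of those
conditions. I take the limits in (b), (d) and (e) to hold along every nonrandom
sequence of models $\alpha_T\in\A$ and dates $i_T\le T$. Lusompa's theorem claims
that Assumption 1 implies optimality. The correction is to add the following.

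\begin{assumption}
As $T\to\infty$:

(a) (Uniformity) $d_T\pto0$ and $g_T:=\sup_\alpha|g(\alpha)|_1\pto0$.

(b) (Scale) $b_T:=\sup_\alpha|\hat\beta(\alpha)|_\infty=O_p(1)$.

(c) (Separation) $1/\ell_T=O_p(1)$.
\end{assumption}

Each part supports a step of the original argument. Part (a) is 1(b) and 1(e)
made uniform over models, so that they apply to the selected model. Part (b) is
what allows $g(\alpha)\pto0$ to give $g(\alpha)\hat\beta(\alpha)\pto0$. Part (c)
is 1(h) in quantitative form: at most one candidate has a loss near zero. It
allows $o_p(1)$ terms to be neglected, and it permits $L^*\pto0$.

\begin{thm}
Under Assumptions 1(a), 1(g) and 2, both LOO CV and $h$-block CV are
asymptotically optimal.
\end{thm}

\begin{proof}
Since $\hat\alpha$ minimizes $\|y-\tilde\mu(\alpha)\|$, the triangle inequality
gives, for every $\alpha$,
\begin{equation}
\|y-\hat\mu(\hat\alpha)\|\le\|y-\hat\mu(\alpha)\|+2d_T .
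\end{equation}
If $\hat L=L^*$, the ratio is one. Otherwise take any $\alpha$ with
$L_T(\alpha)<\hat L$. Then $\hat L\ge\ell_T$ and
$\|y-\hat\mu(\alpha)\|\le\|\e\|+\hat L^{1/2}$. Squaring (1) and substituting
$y=\mu+\e$ yields
\begin{equation}
\hat L-L_T(\alpha)\le
2\langle\hat\mu(\hat\alpha)-\hat\mu(\alpha),\e\rangle
+4d_T\bigl(\|\e\|+\hat L^{1/2}+d_T\bigr).
\end{equation}
The first term on the right is at most $4b_Tg_T$, because
$\langle\hat\mu(\cdot),\e\rangle=g(\cdot)\hat\beta(\cdot)$ by 1(g). Divide by
$\hat L$ and take the supremum over such $\alpha$:
\begin{equation}
0\le1-\frac{L^*}{\hat L}\le
\frac{4b_Tg_T}{\ell_T}+\frac{4d_T(\|\e\|+d_T)}{\ell_T}
+\frac{4d_T}{\ell_T^{1/2}} .
\end{equation}
By 1(a) and Markov's inequality $\|\e\|=O_p(1)$, so the right side is $o_p(1)$ by
Assumption 2.
\end{proof}

\begin{rem}
If the number of models is bounded, 2(a) follows from Assumption 1. Indeed,
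$g_T\le\sum_\alpha|g(\alpha)|_1\pto0$ by 1(e), and
\[
Ed_T^2\le|\A|\max_{i,\alpha}
E\bigl(\hat\mu_i(\alpha)-\tilde\mu_{-i}(\alpha)\bigr)^2\to0
\]
by 1(b) and bounded convergence along the maximizing $(i_T,\alpha_T)$.
\end{rem}

\begin{rem}
Without 2(c), inequality (2) still gives $\hat L-L^*\le o_p(1)(1+\hat L)$. Hence
$\hat L-L^*\pto0$ whenever $L^*=O_p(1)$. Separation serves only to turn this
difference into a ratio.
\end{rem}

\subsection*{3.2\quad Vanishing Losses and Fixed Lists of Models}

A different bound on the inner product in (2) removes the scale condition and
lets all the losses vanish. Let $P$ be the orthogonal projection of $\mathbb R^T$
onto the span of the regressors of all the candidates.

\begin{thm}
Under Assumptions 1(a) and 1(g), both LOO CV and $h$-block CV are asymptotically
optimal if $(\|P\e\|^2+d_T+d_T^2)/\ell_T\pto0$.
\end{thm}

\begin{proof}
In (2), the vector $\hat\mu(\hat\alpha)-\hat\mu(\alpha)$ lies in the range of $P$
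and has norm at most $2\hat L^{1/2}$. By the Cauchy--Schwarz inequality, (3)
holds with $4\|P\e\|/\ell_T^{1/2}$ in place of $4b_Tg_T/\ell_T$.
\end{proof}

For example, let any number of candidates draw on a pool of $k_T=o(T)$
regressors, and let $E(\e\e'\mid\text{regressors})$ have eigenvalues at most $K$.
Then $E\|P\e\|^2\le Kk_T/T$. For LOO least squares with leverages
$H_{ii}\le Kk_T/T$ and $\|y\|=O_p(1)$, the identity
$\hat\mu_i-\tilde\mu_{-i}=H_{ii}(y_i-\hat\mu_i)/(1-H_{ii})$ gives
$d_T=O_p(k_T/T)$. In that case $T\ell_T/k_T\pto\infty$ suffices. A similar rate
condition is (2.3) of Chakrabarti and Samanta (2008).

Theorem 2 also identifies a setting in which the original statement is correct.

\begin{thm}
Let $\A$ be a fixed finite list of models whose regressors do not depend on $T$.
Let $\mu_i$ and the regressors be jointly strictly stationary and ergodic, with
finite second moments. Then Assumption 1 implies that both LOO CV and $h$-block
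CV are asymptotically optimal.
\end{thm}

\begin{proof}
Let the row $q_i$ be a maximal subset of the pooled regressors that is linearly
independent in $L^2$. By stationarity, its columns almost surely span the range
of $P$. By the ergodic theorem, $G_T=T^{-1}\sum_iq_i'q_i$ has a positive definite
limit, and $\bar g=T^{-1}\sum_iq_i\e_i\pto0$ by 1(d). So
$\|P\e\|^2=\bar gG_T^{-1}\bar g'\pto0$.

For a misspecified model, discard redundant regressors in the same way. The
ergodic theorem then gives, almost surely,
\[
L_T(\alpha)\ge\min_\beta\frac1T\sum_i(\mu_i-x_i(\alpha)\beta)^2
\to\min_\beta E(\mu_1-x_1(\alpha)\beta)^2>0 .
\]
Thus 1(h) gives $1/\ell_T=O_p(1)$. Finally $d_T\pto0$ by Remark 1, and Theorem 2
applies.
\end{proof}

\subsection*{3.3\quad Counterexamples}

The first example has i.i.d.\ errors and two fixed models. The second has growing
dimensions and short memory errors. The third has i.i.d.\ data and losses bounded
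away from zero. All three use ordinary least squares and bounded data.

\begin{thm}
In each case below, Assumption 1 holds, every model is misspecified, and CV is not
asymptotically optimal.

(i) Let $\mu_i=2^{-i}$, and let the $\e_i$ be independent random signs. Compare
$x_i(1)=1$ with $x_i(2)=(-1)^i$, using any $h=o(T)$, including $h=0$. Then CV
selects the model with the larger loss with probability tending to one, and
\[
\frac{\hat L}{L^*}\xrightarrow{d}
\frac{1+3\max(N_1^2,N_2^2)}{1+3\min(N_1^2,N_2^2)},
\]
where $N_1,N_2$ are independent standard normals.

(ii) Let $\mu_i=i/T$ and $\e_i=\xi_i+\xi_{i-1}+\xi_{i-2}$, where the $\xi_i$ are
independent random signs. Model $\alpha\in\{1,2\}$ uses the indicators of a
partition of the dates into $p(\alpha)$ consecutive bins whose sizes differ by at
most one. Take $p(1)=\lfloor T^{2/5}\rfloor$, $p(2)=\lfloor T^{9/20}\rfloor$ and
$h=0$. Then $\hat L/L^*\pto\infty$.

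(iii) Let $\mu_i$ be uniform on $\{0,1\}$, and let $\e_i/2$ and $x_i(\alpha)$,
$\alpha=1,\dots,3^T$, be random signs, with all these variables independent. For
any $h=o(T)$, $\Pr(\hat L/L^*>3)\to1$, although $L^*\pto1/4$ and $d_T\to0$.
\end{thm}

\begin{proof}
The calculations are in the appendix.
\end{proof}

The mechanisms are known in other settings. In (i), CV moves against the realized
loss, as it does in bandwidth selection (Hall and Johnstone, 1992). In (ii), it
undersmooths because the errors are positively correlated (Hart, 1991; Opsomer,
Wang and Yang, 2001). In (iii), one of very many candidates fits the noise by
chance.

\begin{rem}
No part of Assumption 2 can be deleted from Theorem 1, even if all of Assumption 1
is imposed. Example (i) satisfies 2(a) and 2(b), and example (iii) satisfies 2(b)
and 2(c). Dividing the regressors in (iii) by $T$ leaves every fit unchanged and
makes $g_T\le2/T$, which gives an example satisfying 2(a) and 2(c).

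Likewise, the quotient in Theorem 2 cannot merely be $O_p(1)$. In (i) with $h=0$,
we have $E\|P\e\|^2\le2/T$, and the appendix gives $d_T=O(1/T)$ and
$T\ell_T\ge1/3+o_p(1)$.
\end{rem}

\section*{4\quad Implications and Discussion}

A reader who regards Assumption 2 as implicit in Lusompa (2025) may take
Theorem 1 as a shorter proof of the intended result. It uses neither 1(c) nor
1(f), so it also makes unnecessary the lemma that Lusompa gives to verify 1(f).
Separation is nevertheless a real restriction. Lusompa regards 1(h) as automatic
when the truth is infinite dimensional, and in that case several candidates will
typically have vanishing loss.

Inequality (1) explains why stability alone cannot do more. It retains only the
fact that CV is close to the in-sample residual sum of squares, and it discards
the way CV penalizes estimation variance. When that variance is a nonnegligible
part of the competing losses, the size of the penalty matters. Li (1987) covers
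this regime for linear estimators with independent errors, and the theorems above
do not. In example (ii) there are two models and $TL_T(\alpha)\pto\infty$ for
both, so adding a risk condition like Li's would not rescue the original
statement.

Example (i) also contradicts Lusompa's Theorem 3, on information criteria. Its
two models have the same dimension, so AIC and BIC choose the smaller residual
sum of squares. By the appendix, this is the worse model with probability tending
to one. I make no claim about the theorems on pseudo-out-of-sample forecasting.

\section*{5\quad Conclusion}

Stability, laws of large numbers, and the presence of at most one true model do
not make CV asymptotically optimal. They do once the limits are uniform over
models, the coefficients are bounded in probability, and the second smallest loss
stays away from zero. The proof is then a single deterministic inequality, which
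holds for any estimator, any dependence in the data, and any block length.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$,
cross-validation, and generalized cross-validation in regression with
heteroskedastic errors. \emph{Journal of Econometrics} 47, 359--377.

Bousquet, O. and A. Elisseeff (2002). Stability and generalization.
\emph{Journal of Machine Learning Research} 2, 499--526.

Burman, P., E. Chow, and D. Nolan (1994). A cross-validatory method for dependent
data. \emph{Biometrika} 81, 351--358.

Chakrabarti, A. and T. Samanta (2008). Asymptotic optimality of a
cross-validatory predictive approach to linear model selection.
\emph{IMS Collections} 3, 138--154.

Hall, P. and I. Johnstone (1992). Empirical functionals and efficient smoothing
parameter selection. \emph{Journal of the Royal Statistical Society B} 54,
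475--530.

Hart, J. D. (1991). Kernel regression estimation with time series errors.
\emph{Journal of the Royal Statistical Society B} 53, 173--187.

Kearns, M. and D. Ron (1999). Algorithmic stability and sanity-check bounds for
leave-one-out cross-validation. \emph{Neural Computation} 11, 1427--1453.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and
generalized cross-validation: Discrete index set. \emph{Annals of Statistics} 15,
958--975.

Lusompa, A. (2025). Regression model selection under general conditions. Federal
Reserve Bank of Kansas City Research Working Paper 25-12; also on arXiv, October
2025.

Opsomer, J., Y. Wang, and Y. Yang (2001). Nonparametric regression with
correlated errors. \emph{Statistical Science} 16, 134--153.

Shao, J. (1997). An asymptotic theory for linear model selection.
\emph{Statistica Sinica} 7, 221--264.

van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge
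University Press.

Yu, D., X. Zhang, and H. Liang (2024). Unified optimal model averaging with a
general loss function based on cross-validation. arXiv:2412.09804.

Zhang, X., A. T. K. Wan, and G. Zou (2013). Model averaging by jackknife
criterion in models with dependent data. \emph{Journal of Econometrics} 174,
82--94.

\endgroup

\section*{Appendix}
\subsubsection*{Proof of Theorem 4}

\begin{proof}
\emph{Checks common to all cases.} The vector $\e$ has mean zero, is independent
of $\mu$ and the regressors, and has a covariance matrix with eigenvalues at most
$9$. The means and regressors are bounded by $1$, and $|y_i|\le4$. Hence
$\langle\mu,\e\rangle$ and each entry of $g(\alpha)$ have second moment at most
$9/T$, and $E|g(\alpha)|_1\le3p(\alpha)/\sqrt T\to0$. This gives 1(a), (c), (d)
and (e). Condition 1(g) holds by construction. By inspection no model is true for
$T\ge2$, which gives 1(h).

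Only 1(b) and 1(f) remain. Since
$|\tilde L_T^{1/2}-L_T^{1/2}|\le\|\hat\mu-\tilde\mu\|$, condition 1(f) will follow
from
\begin{equation}
\sup_\alpha\|\hat\mu(\alpha)-\tilde\mu(\alpha)\|^2/L_T(\alpha)\pto0 .
\end{equation}

In (i) and (iii), each model has a single regressor $x_i=\pm1$. Put $u_i=x_iy_i$,
so that $\hat\beta=T^{-1}\sum_iu_i$. Let $B_i$ be the block deleted at date $i$,
of size $n_i\le n:=2h+1=o(T)$, and put $w_i=1/(T-n_i)$. Then
\begin{equation}
D_i:=\hat\beta-\tilde\beta_{-i}
=w_i\Bigl(\sum_{j\in B_i}u_j-n_i\hat\beta\Bigr),
\qquad |D_i|\le\frac{8n}{T-n}\to0 .
\end{equation}
This proves 1(b) and $d_T\to0$ in both cases.

\medskip\noindent\emph{Case (i).} Fix a model and let $Z=\sqrt T\hat\beta$. The
$v_i=x_i\e_i$ are independent random signs and $\sum_i|\mu_i|\le1$, so
$Z=T^{-1/2}\sum_iv_i+O(T^{-1/2})$. The two regressors have inner product
$O(1/T)$. By the central limit theorem, the pair $(Z_1,Z_2)$ for the two models
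converges in distribution to $(N_1,N_2)$. The loss satisfies
\begin{equation}
TL_T=\sum_i\mu_i^2-2\hat\beta\sum_ix_i\mu_i+Z^2=\tfrac13+Z^2+o_p(1).
\end{equation}
We have $E(\sum_{j\in B_i}u_j)^2\le n+1$ and $E\hat\beta^2\le2/T$, and $Tw_i\to1$
uniformly in $i$. So (5) gives $E\sum_iD_i^2=O(n/T)\to0$. Together with (6), this
proves (4).

The residual sum of squares is $\sum_i(u_i-\hat\beta)^2=\sum_iy_i^2-Z^2$.
Therefore
\[
T\,CV=\sum_i(u_i-\hat\beta+D_i)^2
=\sum_iy_i^2-Z^2+2\sum_iv_iD_i+o_p(1),
\]
because $|\sum_ix_i\mu_iD_i|\le\max_i|D_i|$ and
$|\hat\beta\sum_iD_i|\le|Z|(\sum_iD_i^2)^{1/2}$. By (5),
\[
\sum_iv_iD_i=\sum_iw_i
+\sum_i\sum_{j\in B_i\setminus\{i\}}w_iv_iv_j
+\sum_iw_iv_i\sum_{j\in B_i}x_j\mu_j
-\hat\beta\sum_iw_in_iv_i .
\]
The first term tends to $1$. Products $v_iv_j$ over distinct unordered pairs are
orthonormal, so the second term has second moment $O(n/T)$. The third has second
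moment $O(1/T)$. The fourth is $O_p(T^{-1/2})O_p(nT^{-1/2})=o_p(1)$. Hence
\begin{equation}
T\,CV=\sum_iy_i^2+2-Z^2+o_p(1).
\end{equation}
The term $Z^2$ enters (6) and (7) with opposite signs, and $N_1^2\ne N_2^2$ almost
surely. So, with probability tending to one, CV selects the larger $Z^2$ and thus
the larger loss. The limit of the ratio follows from (6).

\medskip\noindent\emph{Case (ii).} Fix a model with $p$ bins of sizes
$m_b=T/p+O(1)$. Let $H$ be the projection that averages within bins. Then
\[
T\|H\e\|^2=\sum_bW_b,\qquad W_b=\frac1{m_b}\Bigl(\sum_{i\in b}\e_i\Bigr)^2 .
\]
The error autocovariances are $3,2,1$ at lags $0,1,2$ and zero afterwards, so
$EW_b=9-8/m_b$. A weighted sum of independent signs has fourth moment at most
three times its squared variance, so $EW_b^2\le243$. The $W_b$ of nonadjacent bins
are independent. Chebyshev's inequality now gives $T\|H\e\|^2=9p+o_p(p)$.

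The bias $r=\mu-H\mu$ has $|r_i|\le2/p$. Since $p^3/T\to\infty$, we get
$T\|r\|^2=o(p)$. Also $T\langle r,\e\rangle$ has mean zero and variance at most
$9T\|r\|^2$, so it is $o_p(p)$. Writing $e=y-\hat\mu=r+\e-H\e$, we obtain
\[
TL_T=T\|r\|^2+T\|H\e\|^2=9p+o_p(p),\qquad
T\|e\|^2=T\|\e\|^2-9p+o_p(p).
\]
For $i$ in bin $b$, we have $\hat\mu_i-\tilde\mu_{-i}=e_i/(m_b-1)$. This is
uniformly $O(p/T)$ because $|e_i|\le8$, which proves 1(b) and (4).

The LOO residual is $e_im_b/(m_b-1)$, and
$(m_b/(m_b-1))^2=1+2p/T+O(p^2/T^2)$ uniformly in $b$. Since $\|e\|^2\pto3$,
\[
T\,CV=T\|e\|^2+6p+o_p(p)=T\|\e\|^2-3p+o_p(p).
\]
As $p(2)/p(1)\to\infty$, CV selects model 2 with probability tending to one, while
$L_T(2)/L_T(1)\pto\infty$.

\medskip\noindent\emph{Case (iii).} Let
$s^2=\min_cT^{-1}\sum_i(\mu_i-c)^2$, so that $s^2\pto1/4$. Since $\mu_i\ge0$ and
$|x_i|=1$, we have $|\mu_i-x_i\hat\beta|\ge\bigl|\mu_i-|\hat\beta|\bigr|$. So
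$L_T(\alpha)\ge s^2$ for every $\alpha$, and (4) follows from $d_T\to0$.

A given sign vector is absent from the $3^T$ regressor columns with probability
$(1-2^{-T})^{3^T}\to0$, and $\e$ is independent of those columns. Hence, with
probability tending to one, the columns include both $(1,\dots,1)'$ and $\e/2$.
The first has loss $s^2+(T^{-1}\sum_i\e_i)^2$, so $L^*\pto1/4$. The second has
residual norm at most $\|y-\e\|=\|\mu\|\le1$. Applying (1) to it gives
\[
\hat L^{1/2}\ge\|\e\|-\|y-\hat\mu(\hat\alpha)\|\ge2-(1+2d_T).
\]
Therefore $\hat L/L^*\ge4-o_p(1)$.
\end{proof}

\end{document}
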